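\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\fac}{\mathcal{F}}
\newcommand{\cli}{\mathcal{C}}
\newcommand{\LP}{\mathrm{LP}^\ast}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Metric Fault-Tolerant Facility Placement on $n$ Sites:\\
The Asymptotically Optimal Ratio for Large Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study metric Fault-Tolerant Facility Placement with $n$ sites and minimum demand $R$. Let $\sigma=\sqrt n/4$ if $n\le 4R$, and $\sigma=\sqrt R-R/\sqrt n$ otherwise. We give a deterministic polynomial-time algorithm with ratio $1+(\tau\sigma+O(\sigma^{4/5}))/R$, where $\tau=0.4363\ldots$ is an explicit constant. The ratio also never exceeds $\min\{1.7245,\,1+\sqrt n/(2R)\}$. The term $\tau\sigma/R$ is optimal, including its constant. It matches the integrality gap of the natural LP as $\min\{n,R\}\to\infty$, and lowering $\tau$ is NP-hard for every polynomial-time computable $R=R(n)\ge n^{\delta}$ with fixed $\delta>0$. We do not improve the known ratio $1.515$ for $R=1$.
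\end{abstract}

\section{Introduction}

An instance of the \emph{Fault-Tolerant Facility Placement} problem (FTFP) consists of a set $\fac$ of $n$ \emph{sites} and a set $\cli$ of \emph{clients}, all lying in one metric space. Any number of facilities may be opened at a site $i$, at a price of $f_i\ge0$ each. Client $j$ has a positive integer \emph{demand} $r_j$, written in binary, and must be connected to $r_j$ distinct facilities, which may share a site. Each connection from $j$ to a facility at $i$ costs the distance $d_{ij}$. The goal is to minimize the total cost of facilities and connections. We write $R=\min_j r_j$.

Unit demands give the Uncapacitated Facility Location problem (UFL). Allowing only one facility per site gives Fault-Tolerant Facility Location (FTFL). Of the three problems, only FTFP admits demands that exceed the number of sites. As we will see, its approximability changes form at $R=n/4$.

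For UFL, the first constant ratio is due to Shmoys, Tardos and Aardal~\cite{STA}. Later improvements include $1+2/e$ by Chudak and Shmoys~\cite{CS}, $1.5$ by Byrka and Aardal~\cite{BA}, and $1.488$ by Li~\cite{Li}. Guha and Khuller~\cite{GK} proved a lower bound of $1.463\ldots$. A recent $k$-median algorithm of OpenAI~\cite{OAI} matches this bound up to an arbitrary $\varepsilon>0$. Hajiaghayi, Mahdian and Mirrokni~\cite{HMM} removed the $\varepsilon$, and showed that the integrality gap with $n$ sites is $1.463\ldots-\Theta(1/\sqrt n)$.

For FTFL, Jain and Vazirani~\cite{JV} obtained a logarithmic ratio, and Guha, Meyerson and Munagala~\cite{GMM} a constant one. Swamy and Shmoys~\cite{SS} lowered the constant to $2.076$, and Byrka, Srinivasan and Swamy~\cite{BSS} to $1.7245$.

The study of FTFP began with Xu and Shen~\cite{XS}. Yan and Chrobak~\cite{YC1} reduced it to FTFL and obtained the ratio $\min\{1.7245,\,1+O(n/R)\}$. They later improved the constant to $1.575$~\cite{YC2}. Rybicki and Byrka~\cite{RB} gave a ratio $\lambda_R$ that depends only on $R$ and tends to $1$, with numerically computed values $\lambda_1=1.515$, $\lambda_2=1.439$ and $\lambda_{10}=1.149$. They also asked for hardness results in terms of $R$. The best earlier guarantee that we know of is thus $\min\{\lambda_R,\,1+O(n/R)\}$.

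We determine the asymptotic dependence on $n$ and $R$ together. Let $G$ be a standard normal variable, let $\psi(t)=\E(G-t)^+$, and let $\tau=0.4363\ldots$ be the unique solution of $\tau=2\psi(\tau)$. For $a\ge0$ put
\[
\sigma(a)=\begin{cases}\sqrt a-a/\sqrt n&\text{if } a\le n/4,\\ \sqrt n/4&\text{if } a\ge n/4,\end{cases}
\qquad\text{and let}\qquad \sigma=\sigma(R).
\]
Our main result (Theorems~\ref{thm:explicit} and~\ref{thm:sharp}) is a deterministic polynomial-time algorithm whose ratio on every metric instance, measured against the natural LP, is at most
\[
\min\Bigl\{\,1.7245,\quad 1+\frac{\sqrt n}{2R},\quad 1+\frac{\tau\sigma+O(\sigma^{4/5})}{R}\,\Bigr\}.
\]
As $\min\{n,R\}\to\infty$, the last expression is
\[
1+(\tau+o(1))\Bigl(\frac1{\sqrt R}-\frac1{\sqrt n}\Bigr)\quad\text{for } n\ge4R,
\qquad
1+(\tau+o(1))\frac{\sqrt n}{4R}\quad\text{for } n\le 4R.
\]
Theorem~\ref{thm:lower} shows that the same formula gives the integrality gap. It also shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant than $\tau$ along any polynomial-time computable function $R(n)\ge n^\delta$.

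The error term $O(n/R)$ of~\cite{YC1} therefore shrinks by a factor of order at least $\sqrt n$. By our integrality gap, any ratio against the LP that depends on $R$ alone, such as $\lambda_R$, is at least $1+(\tau-o(1))/\sqrt R$. For large $R$, our error term is smaller than this one by a constant factor when $n=\Theta(R)$, and by an unbounded factor when $n=o(R)$. For small $R$ the bounds of~\cite{RB} can be better than ours, and we do not lower their worst-case constant $1.515$. Running both algorithms gives both guarantees.

Like~\cite{BSS,RB}, we scale up the fractional solution before rounding it. The new step is to round within groups of nearby sites that have equal fractional parts. This brings the variance down to about $\sigma^2$. It also gives every client a radius $\rho_0$ such that almost no facility closer than $\rho_0$ is wasted, while the whole demand is always met within $3\rho_0$. The savings on $[0,\rho_0)$ pay for the losses on $[\rho_0,3\rho_0)$, and this balance is the equation $\tau=2\psi(\tau)$. For hardness, we encode Label Cover as a linear system that either has a $0/1$ solution or forces the fractional parts that are worst for rounding.

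\section{The LP Formulation}

We use the standard relaxation, in which $y_i$ counts the facilities at $i$ and $x_{ij}$ counts the connections from $j$ to $i$:
\begin{alignat*}{3}
&\text{minimize}&\quad&\textstyle\sum_i f_iy_i+\sum_{i,j}d_{ij}x_{ij}\\
&\text{subject to}&&\textstyle\sum_i x_{ij}\ge r_j&\quad&\forall j\in\cli,\\
&&&0\le x_{ij}\le y_i&&\forall i\in\fac,\ j\in\cli.
\end{alignat*}
Its dual is
\begin{alignat*}{3}
&\text{maximize}&\quad&\textstyle\sum_j r_j\alpha_j\\
&\text{subject to}&&\textstyle\sum_j\beta_{ij}\le f_i&\quad&\forall i\in\fac,\\
&&&\alpha_j-\beta_{ij}\le d_{ij},\quad \alpha_j,\beta_{ij}\ge0&&\forall i\in\fac,\ j\in\cli.
\end{alignat*}
Fix optimal solutions $(x^\ast,y^\ast)$ and $(\alpha^\ast,\beta^\ast)$, of common value $\LP=\sum_jr_j\alpha_j^\ast$. By complementary slackness, $x^\ast_{ij}>0$ implies $d_{ij}\le\alpha^\ast_j$. Let $n_j\le n$ be the number of sites with $x^\ast_{ij}>0$.

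For a vector $w$ and a set $A$, write $w(A)=\sum_{i\in A}w_i$. Define the \emph{ball} $B_j(\rho)=\{i\in\fac:d_{ij}\le\rho\}$ and its subset $N_j(\rho)=\{i\in B_j(\rho):x^\ast_{ij}>0\}$. If $w\ge0$ is a vector of openings, the cost of connecting $j$ to its nearest $a$ units is
\[
C_j(w,a)=\int_0^\infty\bigl(a-w(B_j(\rho))\bigr)^+\,d\rho,
\]
because the integrand is the amount that travels farther than $\rho$. This is infinite if $w(\fac)<a$. A solution is thus described by a nonnegative integer vector $Y$, and $\cost(Y)=f\cdot Y+\sum_jC_j(Y,r_j)$. Since $r_j-y^\ast(N_j(\rho))\le\sum_{i:d_{ij}>\rho}x^\ast_{ij}$, we have
\begin{equation}\label{eq:lp}
f\cdot y^\ast+\sum_j\int_0^\infty\bigl(r_j-y^\ast(N_j(\rho))\bigr)^+d\rho\le\LP
\qquad\text{and}\qquad y^\ast(N_j(\alpha^\ast_j))\ge r_j .
\end{equation}

To \emph{scan the balls} means to go through the balls $B_j(d_{ij})$, for $i\in\fac$ and $j\in\cli$, in order of nondecreasing radius. Every nonempty $B_j(\rho)$ equals a scanned ball of $j$ of radius at most $\rho$, and we identify the two. The triangle inequality gives the following property.
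\begin{quote}
$(\triangle)$\quad A set that meets $B_j(\rho)$, and is contained in a ball scanned no later than $B_j(\rho)$, is contained in $B_j(3\rho)$.
\end{quote}

Both the algorithm and the lower bounds use a normal approximation.

\begin{fact}\label{fact:clt}
Let $Z$ be a constant plus a sum of independent hypergeometric or Bernoulli variables, and let $\nu^2$ be its variance. Then $|\E g(Z)-\E g(\E Z+\nu G)|\le1$ for every $1$-Lipschitz function $g$.
\end{fact}

This combines two known results. A hypergeometric variable is distributed as a sum of independent Bernoulli variables~\cite{VM}. For a sum of independent centered variables $Z_i$ with total variance $\nu^2>0$, the difference above is at most $\sum_i\E|Z_i|^3/\nu^2$~\cite{Gold}, which is at most $1$ when all $|Z_i|\le1$.

We also recall the variance of a hypergeometric variable. In a set of $K\ge2$ elements, the intersection of a fixed subset of size $qK$ with a uniformly random subset of size $pK$ has a size with variance
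\begin{equation}\label{eq:hyp}
\frac{K^2}{K-1}\,p(1-p)\,q(1-q).
\end{equation}

\section{A $(1+\sqrt n/(2R))$-Approximation Algorithm}

We begin with bounds that have explicit constants. The rounding used here is also the first stage of the algorithm in Section~\ref{sec:sharp}.

\begin{theorem}\label{thm:explicit}
For every metric FTFP instance, one can compute in deterministic polynomial time a solution whose cost is at most each of
\[
\text{\rm(a)}\ \ \min\Bigl\{1.7245,\ 1+\max_j\frac{\sqrt{n_j}}{2r_j}\Bigr\}\cdot\LP,
\qquad
\text{\rm(b)}\ \ \LP+\frac32\sum_j\alpha^\ast_j\sqrt{\min\{r_j,n_j/4\}}.
\]
\end{theorem}

Part (a) gives the ratio $1+\sqrt n/(2R)$. Part (b) is useful even when $R=1$. It gives a ratio close to $1$ whenever clients with large demands account for most of the sum $\sum_jr_j\alpha_j^\ast$.

The simplest way to round a vector $w\ge0$ is \emph{independent rounding}: set $\tilde w_i=\floor{w_i+U_i}$, where the $U_i$ are independent and uniform in $[0,1)$. Then $\E\tilde w=w$, and for every set $A$ and every $a\ge0$,
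\begin{equation}\label{eq:ind}
\E\bigl(a-\tilde w(A)\bigr)^+\le\bigl(a-w(A)\bigr)^++\tfrac12\sqrt{\min\{a,|A|/4\}}.
\end{equation}
Indeed, if $w(A)\le a$, the left side is at most $a-w(A)+\frac12\E|\tilde w(A)-w(A)|$, and the variance of $\tilde w(A)$ is at most $\min\{w(A),|A|/4\}$. If $w(A)>a$, decrease $w$ until $w(A)=a$, which can only increase the left side.

Independent rounding may leave a client short of facilities at every radius. We prevent this with the laminar clustering of~\cite{BSS}, applied to all balls, and with pipage rounding~\cite{AS}. The next lemma adapts those two methods to our setting.

\begin{lemma}\label{lem:pipage}
Let $w\ge0$ be rational. Let $\Phi(W)$ be $f\cdot W$ plus an explicitly given nonnegative combination of functions of the form $(a-W(A))^+$. In polynomial time one can find an integer vector $W\ge0$ such that $\Phi(W)\le\E\Phi(\tilde w)$ and $W(B_j(3\rho))\ge\floor{w(B_j(\rho))}$ for all $j$ and $\rho$.
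\end{lemma}

\begin{proof}
Let $p_i=w_i-\floor{w_i}$. We maintain a partition of $\fac$ into \emph{clusters}, starting with singletons. The \emph{remainder} of a cluster $S$ is $p(S)-\floor{p(S)}$. Scan the balls. While the clusters contained in the current ball have total remainder at least $1$, merge an inclusion-minimal family of them with total remainder at least $1$.

We claim that $p(T)\le\floor{p(S)}$ for every cluster $S$ and every proper subset $T$ of $S$. This is clear for singletons. If $S$ was merged from $S_1,\dots,S_k$, then $T$ misses a site of one of them, say $S_1$. By induction and minimality,
\[
p(T)\le\floor{p(S_1)}+\sum_{b\ge2}p(S_b)<\sum_{b\ge1}\floor{p(S_b)}+1\le\floor{p(S)}.
\]
Consider the partition just after $B=B_j(\rho)$ is scanned. The clusters inside $B$ have total remainder less than $1$, and every other cluster has $\floor{p(S)}\ge p(S\cap B)$. So the sum of $\floor{p(S)}$ over the clusters that meet $B$ exceeds $p(B)-1$, and is therefore at least $\floor{p(B)}$. By $(\triangle)$, these clusters lie in $B_j(3\rho)$. Hence it suffices to round every coordinate up or down so that each cluster $S$ ever formed has at least $\floor{p(S)}$ fractional coordinates rounded up.

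The function $\bar\Phi(w)=\E\Phi(\tilde w)$ is multilinear on each unit cell of the integer lattice, and it can be evaluated by dynamic programming. Its mixed second derivatives are nonnegative, since $t\mapsto(a-t)^+$ is convex. So $\bar\Phi$ is concave along any line that raises one fractional coordinate and lowers another by the same amount. Moving along this line in the better direction makes one of the two coordinates integral without increasing $\bar\Phi$.

Take the clusters in order of creation, and make such moves inside each until it has at most one fractional coordinate. Earlier clusters are contained in the current cluster $S$ or disjoint from it, so the sum over $S$ is still unchanged. Thus $\floor{p(S)}$ coordinates of $S$ have now been rounded up, and they never change again. At the end, round each remaining fractional coordinate in a direction that does not increase $\bar\Phi$.
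\end{proof}

We first use this lemma to round to multiples of $1/Q$.

\begin{lemma}\label{lem:grid}
Let $\gamma\ge1$ be rational, let $Q\ge1$ be an integer, and let $a_j=\floor{\gamma r_j}$. In polynomial time one can find $u\ge0$ such that $Qu$ is integral and
\[
f\cdot u+\sum_jC_j(u,a_j)\le\gamma\,\LP+\frac{3}{2\sqrt Q}\sum_j\alpha^\ast_j\sqrt{\min\{a_j,n_j/4\}}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pipage} to $w=Q\gamma y^\ast$ and
\[
\Phi(W)=f\cdot W+\sum_j\int_0^{3\alpha^\ast_j}\bigl(Qa_j-W(N_j(\rho))\bigr)^+d\rho .
\]
The integrals are finite sums, so $\Phi$ has the required form. By \eqref{eq:lp} we get $W(B_j(3\alpha^\ast_j))\ge Qa_j$, and hence $f\cdot W+\sum_jC_j(W,Qa_j)\le\Phi(W)$. By \eqref{eq:ind} and \eqref{eq:lp},
\[
\Phi(W)\le\E\Phi(\tilde w)\le Q\gamma\,\LP+\frac32\sum_j\alpha^\ast_j\sqrt{\min\{Qa_j,n_j/4\}}.
\]
Take $u=W/Q$ and divide by $Q$.
\end{proof}

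\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Part (b) is Lemma~\ref{lem:grid} with $\gamma=Q=1$. For (a), let $w=\gamma y^\ast$, with $\gamma\ge1$ chosen below, and let $\rho_j$ be the least radius with $w(N_j(\rho_j))\ge r_j$. Apply Lemma~\ref{lem:pipage} with
\[
\Phi(W)=f\cdot W+\sum_j\int_0^{3\rho_j}\bigl(r_j-W(N_j(\rho))\bigr)^+d\rho .
\]
As before, $\cost(W)\le\Phi(W)\le\E\Phi(\tilde w)$.

Fix $j$, and write $r=r_j$, $s=(\gamma-1)r$, $Z=\tilde w(N_j(\rho))$ and $v=\E Z$. Suppose that $e_1,e_2\ge0$ satisfy $e_1+2e_2\le s$ and
\[
\E(r-Z)^+\le r-v+e_1\quad\text{for }\rho<\rho_j,\qquad
\E(r-Z)^+\le(\gamma r-v)^++e_2\quad\text{for all }\rho.
\]
Then
\[
\int_0^{3\rho_j}\E(r-Z)^+d\rho\le\int_0^\infty(\gamma r-v)^+d\rho-(s-e_1)\rho_j+2e_2\rho_j\le\int_0^\infty(\gamma r-v)^+d\rho .
\]
If such $e_1,e_2$ exist for every client, \eqref{eq:lp} gives $\cost(W)\le\gamma\,\LP$. We find them for two values of $\gamma$.

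First take a rational $\gamma$ with $\gamma-1$ between $0.47$ and $0.5$ times $\max_j\sqrt{n_j}/r_j$. The standard deviation of $Z$ is at most $\nu=\sqrt{n_j}/2$, and $s\ge0.94\,\nu$. By \eqref{eq:ind} we may take $e_1=\nu/2$. We have $(r-Z)^+\le(\gamma r-v)^++(v-Z-s)^+$ and $\E(v-Z-s)^+=\frac12(\E|v-Z-s|-s)$, so we may take $e_2=\frac12(\sqrt{\nu^2+s^2}-s)$. The condition $e_1+2e_2\le s$ becomes $2s-\sqrt{\nu^2+s^2}\ge\nu/2$. It holds at $s=0.94\,\nu$, and its left side increases with $s$.

Next take $\gamma=1.7245$; this case is essentially the calculation of~\cite{BSS}. Since $Z$ is a sum of independent $0/1$ variables, $\E(r-Z)^+\le r\,\E(1-1/r)^Z\le re^{-v/r}$. So we may take $e_1=r/e$ and $e_2=re^{-\gamma}$, and indeed $1/e+2e^{-\gamma}\le\gamma-1$.

The algorithm returns the cheapest of the three solutions.
\end{proof}

\section{Optimal Approximation for Large Demands}\label{sec:sharp}

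We now add a second stage of rounding, which yields the correct leading term.

\begin{theorem}\label{thm:sharp}
For every metric FTFP instance with $n$ sites and minimum demand $R$, one can compute in deterministic polynomial time a solution of cost at most
\[
\Bigl(1+\frac{\tau\sigma+O(\sigma^{4/5})}{R}\Bigr)\LP ,
\]
where the hidden constant is absolute.
\end{theorem}

We need a few properties of $\sigma(\cdot)$. We have $\sigma(a)^2=n\,h(a/n)$, where $h(x)=x(1-\sqrt x)^2$ for $x\le1/4$ and $h(x)=1/16$ for $x\ge1/4$. On $[0,1/4]$ the derivative $h'(x)=(1-\sqrt x)(1-2\sqrt x)$ decreases to $0$. So $h$ is concave and nondecreasing, with $h(0)=0$. It follows that $\sigma(\cdot)$ is nondecreasing and $\sigma(ta)\le\sqrt t\,\sigma(a)$ for $t\ge1$. Directly from the definition,
\begin{equation}\label{eq:sigma}
\tfrac12\sqrt{\min\{a,n/4\}}\le\sigma(a)\le\sqrt{\min\{a,n/4\}}.
\end{equation}
Finally, for $p,q\in[0,1]$, the inequality $p+q\ge2\sqrt{pq}$ gives
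\begin{equation}\label{eq:h}
p(1-p)\,q(1-q)\le pq\,(1-\sqrt{pq})^2\le h(pq).
\end{equation}

Let $Q\ge2$, and let $u\ge0$ be a vector with $Qu$ integral. The \emph{type} of a site $i$ is $u_i-\floor{u_i}$. We round $u$ as follows.
\begin{enumerate}
\item Scan the balls. While the current ball contains $Q$ ungrouped sites of the same nonzero type, make these $Q$ sites a \emph{group}.
\item In each group of type $p$, select $pQ$ sites uniformly at random. Select each ungrouped site with probability equal to its type. Make all these choices independently.
\item Let $X_i=1$ if $i$ is selected and $X_i=0$ otherwise, and set $Y_i=\floor{u_i}+X_i$.
\end{enumerate}
Then $\E Y=u$, and $Y(P)=u(P)$ for every group $P$ in every outcome. Disjoint sets of integral volume are a standard tool~\cite{CS,YC2,HHLLS}. Here we also need the sites of a group to have equal types, and the groups to cover almost all fractional sites of each ball.

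\begin{lemma}\label{lem:tail}
Let $B\subseteq\fac$ and $a\ge0$, and put $\nu_0=(1+1/Q)\,\sigma(a)+Q/2$. If $a-r\ge\tau\nu_0$, then
\[
\E\bigl(r-Y(B)\bigr)^+\le\bigl(a-u(B)\bigr)^++\tfrac12\tau\nu_0+2 .
\]
\end{lemma}

\begin{proof}
The variable $Y(B)$ is a sum of $\sum_{i\in B}\floor{u_i}$ ones and of the $X_i$ with $i\in B$. While the mean of this sum exceeds $a$, delete one of its terms. What remains is a variable $Z\le Y(B)$, equal to a nonnegative constant plus $X(A)$ for some $A\subseteq B$. Its mean $\mu$ satisfies $0\le a-\mu\le(a-u(B))^++1$.

Let $\nu^2$ be the variance of $Z$. For a group $P$, let $p_P$ be its type and let $q_P=|A\cap P|/Q$. Then $\sum_PQp_Pq_P\le\mu\le a$, and there are at most $n/Q$ groups. The last ball scanned is all of $\fac$, so fewer than $Q^2$ sites of nonzero type stay ungrouped. By \eqref{eq:hyp}, \eqref{eq:h} and Jensen's inequality,
\[
\nu^2\le\frac{Q}{Q-1}\sum_PQ\,h(p_Pq_P)+\frac{Q^2}4\le\frac{Q}{Q-1}\,n\,h(a/n)+\frac{Q^2}4\le\nu_0^2 .
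\]
The last step uses $Q/(Q-1)\le(1+1/Q)^2$, valid for $Q\ge2$. Now $(r-Y(B))^+\le(a-\mu)+(\mu-Z-\tau\nu_0)^+$. By Fact~\ref{fact:clt},
\[
\E(\mu-Z-\tau\nu_0)^+\le\E(\nu G-\tau\nu_0)^++1\le\nu_0\,\psi(\tau)+1=\tfrac12\tau\nu_0+1 .\qedhere
\]
\end{proof}

The next lemma is the main step. It says that a fractional surplus of about $\tau\sigma$ units pays for the whole loss from rounding, whatever the distances are.

\begin{lemma}\label{lem:client}
If $a\ge r_j+\tau(1+1/Q)\,\sigma(a)+4Q^2$, then $\E\,C_j(Y,r_j)\le C_j(u,a)$.
\end{lemma}

\begin{proof}
We may assume $u(\fac)\ge a$, since otherwise the right side is infinite. Write $r=r_j$, and let $\nu_0$ be as in Lemma~\ref{lem:tail}. Since $2Q^2\ge\tau Q/2+4$, the hypothesis gives
\begin{equation}\label{eq:slack}
a-r-2Q^2\ge\tau\nu_0+4 .
\end{equation}

Let $H(\rho)$ be the union of $B_j(\rho)$ with all groups that meet it and exist just after it is scanned. If the ball is empty, let $H(\rho)=\emptyset$. By $(\triangle)$, we have $B_j(\rho)\subseteq H(\rho)\subseteq B_j(3\rho)$. The set $H(\rho)$ consists of whole groups, sites of type $0$, and at most $(Q-1)^2$ other sites. So in every outcome
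\[
|Y(H(\rho))-u(H(\rho))|\le Q^2 .
\]
Let $\rho_0$ be the least radius with $u(H(\rho_0))\ge r+Q^2$. It exists because $u(\fac)\ge a$. We bound $\E(r-Y(B))^+$ for $B=B_j(\rho)$ in three cases.

Case 1 is $\rho<\rho_0$. Here $Y(B)\le Y(H(\rho))\le r+2Q^2$ in every outcome, and hence $(r-Y(B))^+\le r+2Q^2-Y(B)$. Taking expectations and using \eqref{eq:slack},
\[
\E(r-Y(B))^+\le r+2Q^2-u(B)\le(a-u(B))^+-(\tau\nu_0+4).
\]

Case 2 is $\rho_0\le\rho<3\rho_0$. Here Lemma~\ref{lem:tail} gives
\[
\E(r-Y(B))^+\le(a-u(B))^++\tfrac12(\tau\nu_0+4).
\]

Case 3 is $\rho\ge3\rho_0$. Here $Y(B)\ge Y(H(\rho_0))\ge r$, so $(r-Y(B))^+=0$.

Integrate over $\rho$. The interval of Case 2 is twice as long as that of Case 1, so the terms involving $\tau\nu_0+4$ cancel. What is left is at most $C_j(u,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:sigma}, $1/4\le\sigma\le\sqrt R$. Choose an integer $Q$ with $1+\sigma^{2/5}\le Q\le3+\sigma^{2/5}$, and let
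\[
g_0=\tau(1+1/Q)\,\sigma+4Q^2+1 .
\]
Choose an integer $g$ with $0\le g-(1+\sigma/R)\,g_0\le2$, and put $\gamma=1+g/R$. Since $g_0=\tau\sigma+O(\sigma^{4/5})$ and $g_0\sigma/R=O(1)$, we have $g=\tau\sigma+O(\sigma^{4/5})$ and $\gamma=O(1)$. The algorithm computes $u$ by Lemma~\ref{lem:grid} and then rounds it to $Y$ as above.

We check that $a_j=\floor{\gamma r_j}$ satisfies the hypothesis of Lemma~\ref{lem:client}. We have $\sqrt\gamma\le1+g/(2R)$ and $\tau(1+1/Q)<1$. Also $(1+x)(1-x/2)\ge1$ for $x=\sigma/R\le1$. Therefore
\[
\tau(1+1/Q)\sqrt\gamma\,\sigma+4Q^2+1\le g_0+\frac{g\sigma}{2R}\le g .
\]
Moreover, $\sigma(a_j)\le\sqrt{\gamma r_j/R}\;\sigma\le\sqrt\gamma\,\sigma\,r_j/R$. Multiplying the last display by $r_j/R\ge1$ gives
\[
a_j-r_j\ge g\,r_j/R-1\ge\tau(1+1/Q)\,\sigma(a_j)+4Q^2,
\]
as required. Lemmas~\ref{lem:client} and~\ref{lem:grid}, together with \eqref{eq:sigma}, now yield
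\begin{align*}
\E\,\cost(Y)&\le f\cdot u+\sum_jC_j(u,a_j)\\
&\le\gamma\,\LP+\frac3{\sqrt Q}\sum_j\alpha^\ast_j\,\sigma(a_j)\\
&\le\Bigl(1+\frac gR+\frac{3\sqrt\gamma\,\sigma}{R\sqrt Q}\Bigr)\LP
=\Bigl(1+\frac{\tau\sigma+O(\sigma^{4/5})}R\Bigr)\LP .
\end{align*}

To remove the randomness, fix the $X_i$ one at a time by the method of conditional expectations. After some of them are fixed, the remaining selected sites of each group form a uniformly random subset of known size. So each $Y(B_j(\rho))$ is a constant plus a sum of independent hypergeometric and Bernoulli variables, and it takes at most $n+1$ values. Its distribution, and hence the conditional expectation of $\cost(Y)$, can be computed exactly in polynomial time.
\end{proof}

\section{Lower Bounds for Large Demands}

We now show that the constant $\tau$ in Theorem~\ref{thm:sharp} cannot be lowered.

\begin{theorem}\label{thm:lower}
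Let $0<\varepsilon<\tau$.
\begin{enumerate}
\item[\rm(a)] Whenever $\min\{n,R\}$ is large enough in terms of $\varepsilon$, there is a metric instance with $n$ sites and minimum demand $R$ for which $\OPT/\LP\ge1+(\tau-\varepsilon)\sigma/R$.
\item[\rm(b)] Let $\delta>0$, and let $R(n)\ge n^\delta$ be an integer function computable in time polynomial in $n$. It is NP-hard to approximate metric FTFP within $1+(\tau-\varepsilon)\sigma/R$ on instances with $n$ sites and minimum demand $R=R(n)$.
\end{enumerate}
\end{theorem}

Our instances use the distances $1$ and $3$ of Guha and Khuller~\cite{GK}, as do the gap examples in~\cite{RB}. Related hardness results are known for multiple coverage~\cite{BFF} and for discrepancy of order $\sqrt n$~\cite{CNN}; we do not use them.

Fix a large even integer $L$. Constants hidden in $O(1/L)$ are absolute, but running times may depend on $L$ arbitrarily. Each client $j$ will have a set $A_j$ of \emph{near} sites at distance $1$, with all other sites at distance $3$. Any two sites, and any two clients, are at distance $2$. This is a metric. We set $f_i=\varphi\cdot|\{j:i\in A_j\}|$ for a constant $\varphi\in[1/2,1]$. Every feasible opening vector $Y$, integral or not, then has cost
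\begin{equation}\label{eq:loss}
\sum_j\Bigl(\varphi Y(A_j)+r_j+2\bigl(r_j-Y(A_j)\bigr)^+\Bigr)=\Lambda+\sum_j\ell\bigl(Y(A_j)-r_j\bigr),
\end{equation}
where $\Lambda=(1+\varphi)\sum_jr_j$ and $\ell(x)=\varphi x+2(-x)^+$. The function $\ell$ is convex, positively homogeneous and $2$-Lipschitz, and $\ell(x)\ge|x|/2$.

We have $\E\ell(t+G)=\varphi t+2\psi(t)$. For $\varphi=2\Pr[G>\tau]=0.662\ldots$, this convex function of $t$ is minimized at $t=\tau$, where it equals $(1+\varphi)\tau$. The minimum is concave in $\varphi\in(0,2)$, and hence continuous. So we can fix a rational $\varphi\in[1/2,1]$ such that
\begin{equation}\label{eq:gauss}
\E\ell(\mu+\nu G)\ge(1-1/L)(1+\varphi)\,\tau\nu\qquad\text{for all real $\mu$ and all }\nu\ge0 .
\end{equation}

Consider $k$ disjoint \emph{classes} of $K$ sites each, where $L$ divides $K$, and let $p\in\{1/L,2/L,\dots,1/2\}$. A subset of these sites is \emph{balanced} if it has exactly $pK$ sites in every class. Let $A$ be a uniformly random balanced set. We would like one client for each balanced set, but there are exponentially many. We replace them by a short list with almost the same low moments, in the spirit of~\cite{DGJSV}.

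\begin{lemma}\label{lem:list}
There is a constant $t$, depending only on $L$, such that for every $M\ge t^2(kK)^{3t}$ one can construct, in time polynomial in $M$, balanced sets $A_1,\dots,A_M$ with
\[
\frac1M\sum_{b=1}^M\ell\bigl(c+w(A_b)\bigr)\ge(1-1/L)\,\E\ell\bigl(c+w(A)\bigr)
\qquad\text{for all }c\in\mathbb R,\ w\in\mathbb R^{kK}.
\]
\end{lemma}

\begin{proof}
Adding a constant to $w$ on one class shifts the weights of all balanced sets equally. So we may assume that $w$ sums to zero on each class. The case $w=0$ is trivial, and by homogeneity we may assume $\|w\|_2=1$. Then $Z=w(A)$ has mean $0$ and variance $p(1-p)K/(K-1)\ge1/(2L)$.

Write $Z=\sum_iw_i(I_i-p)$, where $I_i$ indicates $i\in A$. These indicators are negatively associated~\cite{JP}. Split the sum according to the sign of $w_i$, and apply the Cauchy--Schwarz inequality, negative association and Hoeffding's lemma. This gives
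\begin{equation}\label{eq:mgf}
\E e^{sZ}\le e^{s^2/4}\qquad\text{for all real }s.
\end{equation}
In particular $\E Z^4=O(1)$. Using $|c|\le\E|c+Z|$ and H\"older's inequality,
\[
\E\ell(c+Z)\ge\tfrac12\E|c+Z|\ge\tfrac14\E|Z|\ge\tfrac14(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge c_0
\]
for some $c_0>0$ that depends only on $L$. Let $Z'=w(A_b)$ for a uniformly random $b$. It suffices to make the Wasserstein distance $\sup_g|\E g(Z)-\E g(Z')|$, taken over $1$-Lipschitz $g$, at most $c_0/(2L)$.

We claim that there is a $t$ for which this bound holds for any two random variables such that $Z$ satisfies \eqref{eq:mgf} and $|\E Z^d-\E(Z')^d|\le1/t$ for $d=1,\dots,t$. Otherwise, take a counterexample $(Z_t,Z'_t)$ for each $t$. By \eqref{eq:mgf}, a subsequence of the $Z_t$ converges in distribution, with all moments, to a limit that is determined by its moments. By the method of moments, the corresponding $Z'_t$ converge to the same limit. The second moments are bounded, so both sequences converge in Wasserstein distance. This is a contradiction.

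It remains to match $t$ moments. For a $t$-tuple $T$ of sites, let $\Delta_T$ be the fraction of the sets $A_b$ that contain all of $T$, minus $\Pr[T\subseteq A]$. If the $A_b$ are independent copies of $A$, then $\E\sum_T\Delta_T^2\le(kK)^t/M$. We achieve this bound deterministically by conditional expectations, deciding one membership $i\in A_b$ at a time. This only requires the conditional probabilities of the events $T\subseteq A_b$, which are products of at most $t$ explicit ratios. Now $|\Delta_T|\le1/(t(kK)^t)$ for all $T$. Tuples may repeat sites, so this covers shorter tuples too. Expanding the powers of $Z$ and $Z'$ and using $|w_i|\le1$, we see that each of the first $t$ moments differs by at most $1/t$.
\end{proof}

Given $n$ and $R$, from now on let
\[
p=\frac1L\Bigl\lceil L\min\bigl\{\tfrac12,\sqrt{R/n}\bigr\}\Bigr\rceil
\qquad\text{and}\qquad\eta=\frac1{36L^4}.
\]
A \emph{system} consists of nonnegative variables $\xi_v$, of which $k\ge1$ are called \emph{main}, and of equations $\sum_{v\in S}\xi_v=b_S$ with $b_S\in\{p,1\}$. Its size $m$ is the number of variables plus the number of equations. A solution is \emph{good} if its main variables have average $p$. The system is \emph{rigid} if every $\xi\ge0$ that satisfies each equation to within $\eta$ has
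\begin{equation}\label{eq:rigid}
\frac1k\sum_{v\text{ main}}|\xi_v-p|\le\frac1{L^2}.
\end{equation}

\begin{lemma}\label{lem:embed}
There is a constant $c_L$ with the following property. Given $n$, $R$ and a system of size $m$ with $\min\{n,R\}\ge c_Lm^4$, one can construct, in time polynomial in $n$ and $\log R$, an instance with $n$ sites and minimum demand $R$ such that:
\begin{enumerate}
\item[\rm(i)] If the system has a good solution, then $\LP=\Lambda$. If it has a good $0/1$ solution, then $\OPT=\Lambda$.
\item[\rm(ii)] If the system is rigid, then $\OPT\ge\bigl(1+(\tau-O(1/L))\,\sigma/R\bigr)\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_0=\min\{n,R/p^2\}$. Then $n_0\ge\min\{n,R\}\ge\sigma^2$, and
\begin{equation}\label{eq:n0}
p(1-p)\sqrt{n_0}\ge(1-2/L)\,\sigma .
\end{equation}
Indeed, for $n\le4R$ the left side is $\sqrt n/4$. For $n>4R$ it is $(1-p)\sqrt R\ge(1-\sqrt{R/n}-1/L)\sqrt R$. Let $K$ be the largest multiple of $L$ with $kK\le n_0-m-2$. For large $c_L$ we have
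\[
kK\ge(1-1/L)\,n_0,\qquad K\ge\frac{n_0}{2m}\ge\frac{\sqrt{c_L}}2\,m\sigma,\qquad K\le L^2R,\qquad \sigma\ge L .
\]

Each main variable gets a class of $K$ sites, and each other variable gets one site. We add two sites $o$ and $o'$, and fill up to $n$ sites with sites that are near no client. Take the sets $A_1,\dots,A_M$ of Lemma~\ref{lem:list}, where $M$ is the least admissible multiple of $L^3m$, and let $M'=M/(L^3m)$. The clients are:
\begin{itemize}
\item for each $b\le M$, one client with near set $A_b\cup\{o\}$ and demand $R$;
\item $M'$ clients with near set $\{o'\}$ and demand $R$;
\item for each equation $\sum_{v\in S}\xi_v=b_S$, a set of $M'$ clients with demand $R+Kb_S$, whose near set consists of $o'$ and all sites of the variables in $S$.
\end{itemize}
There are at most $mM'$ clients of the last two kinds, each with demand at most $2L^2R$. Hence
\begin{equation}\label{eq:Lambda}
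\Lambda\le(1+2/L)(1+\varphi)MR .
\end{equation}

To prove (i), take a good solution $\xi$. Open $\xi_v$ facilities at each site of a main variable $v$, and $K\xi_v$ at the site of any other variable $v$. Open $R$ facilities at $o'$, and $R-pK\sum_{v\text{ main}}\xi_v=R-p^2kK\ge0$ at $o$. Every client now has exactly $r_j$ facilities at its near sites. So the cost is $\Lambda$, which is the least possible by \eqref{eq:loss}. If $\xi$ is a $0/1$ vector, all these openings are integers.

To prove (ii), let $Y$ be a feasible integer vector, and let $\xi_v$ be $1/K$ times the number of facilities at the sites of $v$. By \eqref{eq:Lambda}, it is enough to show that
\begin{equation}\label{eq:goal}
\cost(Y)-\Lambda\ge(1-O(1/L))(1+\varphi)\,\tau\sigma M .
\end{equation}

Case 1 is that $\xi$ violates some equation by more than $\eta$. Compare a client of this equation with a client whose near set is $\{o'\}$. Their values of $Y(A_j)-r_j$ differ by more than $\eta K$. Since $\ell(x)\ge|x|/2$,
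\[
\cost(Y)-\Lambda\ge\frac{M'\eta K}2\ge\frac{\eta\sqrt{c_L}}{4L^3}\,\sigma M .
\]
This implies \eqref{eq:goal} for large $c_L$.

Case 2 is that all equations hold to within $\eta$, so that \eqref{eq:rigid} holds. By Lemma~\ref{lem:list},
\[
\cost(Y)-\Lambda\ge(1-1/L)\,M\cdot\E\ell\bigl(Y_o-R+Y(A)\bigr).
\]
This expectation is convex in $Y$ and invariant under permutations within a class. If two sites of a class have $Y_i\ge Y_{i'}+2$, move one facility from $i$ to $i'$. The result is a convex combination of $Y$ and a permutation of $Y$, so the expectation does not increase, and $\xi$ does not change. We may therefore assume that, in the class of $v$, exactly $q_vK$ sites hold $\floor{\xi_v}+1$ facilities and the others hold $\floor{\xi_v}$, where $q_v=\xi_v-\floor{\xi_v}$.

Now $Y(A)$ is a constant plus a sum of independent hypergeometric variables. The quantity $q_v(1-q_v)$ is a $1$-Lipschitz function of $\xi_v$, so it is at least $p(1-p)-|\xi_v-p|$. By \eqref{eq:hyp}, \eqref{eq:rigid} and $p(1-p)\ge1/(2L)$, the variance of $Y(A)$ satisfies
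\[
\nu^2\ge Kp(1-p)\sum_{v\text{ main}}q_v(1-q_v)\ge(1-2/L)\,kK\,p^2(1-p)^2 .
\]
By \eqref{eq:n0}, this gives $\nu\ge(1-O(1/L))\,\sigma$. Fact~\ref{fact:clt} and \eqref{eq:gauss} show that
\[
\E\ell\bigl(Y_o-R+Y(A)\bigr)\ge(1-1/L)(1+\varphi)\,\tau\nu-2 .
\]
Since $\sigma\ge L$, inequality \eqref{eq:goal} follows.
\end{proof}

It remains to show that rigid systems are hard to tell from systems with a good $0/1$ solution. An instance of \emph{Label Cover} consists of a bipartite graph $(V,V',E)$ in which all vertices of $V$ have the same positive degree, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=vv'$ if $\pi_e$ maps the label of $v$ to the label of $v'$. We use the following consequence of the PCP theorem and parallel repetition~\cite{ALMSS,Raz,Feige}. For every $\delta_0>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\delta_0$ of them.

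We turn a Label Cover instance into a system. Imposing the edge constraints as linear equations and then applying a long code is an idea from geometric hardness results~\cite{GRSW,BRS}. There are variables $\xi_{v,a}$ for $v\in V$, $a\in\Sigma$, and $\xi_{v',b}$ for $v'\in V'$, $b\in\Sigma'$. The main variables are $\zeta_{v,\omega}$ for $v\in V$ and $\omega\in\{1,\dots,L\}^\Sigma$. The equations are
\begin{alignat*}{2}
&\textstyle\sum_a\xi_{v,a}=1,\qquad\sum_b\xi_{v',b}=1&\qquad&\forall v\in V,\ v'\in V',\\
&\textstyle\sum_{a:\pi_e(a)=b}\xi_{v,a}+\sum_{b'\ne b}\xi_{v',b'}=1&&\forall e=vv'\in E,\ b\in\Sigma',\\
&\textstyle\zeta_{v,\omega}+\sum_{a:\omega_a>pL}\xi_{v,a}=1&&\forall v\in V,\ \omega\in\{1,\dots,L\}^\Sigma .
\end{alignat*}
For fixed alphabets, the size of this system is linear in the size of the graph. It does not depend on $p$.

\begin{lemma}\label{lem:lc}
Let $\kappa=4\eta=1/(9L^4)$. If some labeling satisfies all edges, the system has a good $0/1$ solution. If every labeling satisfies at most a fraction $\kappa^2/4$ of the edges, the system is rigid.
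\end{lemma}

\begin{proof}
Given a labeling that satisfies all edges, let $\xi$ be its indicator vector. If $v$ has label $a$, set $\zeta_{v,\omega}=1$ when $\omega_a\le pL$, and $\zeta_{v,\omega}=0$ otherwise. All equations hold, and the main variables have average $p$.

For the second claim, suppose that all equations hold to within $\eta$. Call $v\in V$ \emph{heavy} if $\xi_{v,a}\ge\kappa$ for some $a$, and give $v$ such a label $a$. For each edge $e=vv'$ at a heavy vertex, subtracting the equation of $v'$ from that of $(e,\pi_e(a))$ shows that $\xi_{v',\pi_e(a)}\ge\kappa-2\eta=\kappa/2$. Each $v'$ has at most $4/\kappa$ labels of value at least $\kappa/2$. Give it one of them at random, and label all remaining vertices arbitrarily. Each edge at a heavy vertex is then satisfied with probability at least $\kappa/4$. Hence at most a fraction $\kappa$ of $V$ is heavy.

Fix $v$, take $\omega$ uniformly at random, and let $I_a$ indicate $\omega_a\le pL$. The equations imply that $\zeta_{v,\omega}-p$ is within $3\eta$ of $\sum_a\xi_{v,a}(I_a-p)$. This sum has mean $0$ and variance at most $\frac14\sum_a\xi_{v,a}^2\le\frac12\max_a\xi_{v,a}$. Its expected absolute value is therefore at most $1$, and at most $\sqrt\kappa$ if $v$ is not heavy. So the average of $|\zeta_{v,\omega}-p|$ over all $v$ and $\omega$ is at most $3\eta+\kappa+\sqrt\kappa\le3\sqrt\kappa=1/L^2$.
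\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $L$ so that the term $O(1/L)$ in Lemma~\ref{lem:embed} is less than $\varepsilon$.

For (a), take the system with a single main variable and the single equation $\xi=p$. It has size $2$, it has a good solution, and it is rigid. By Lemma~\ref{lem:embed}, the resulting instance has $\LP=\Lambda$ and $\OPT\ge(1+(\tau-\varepsilon)\sigma/R)\Lambda$.

For (b), we may assume $\delta\le1$. Take a Label Cover instance for $\delta_0=\kappa^2/4$, and let $m$ be the size of its system. Choose $n$, polynomial in $m$, with $n^\delta\ge c_Lm^4$. Compute $R=R(n)$ and $p$, build the system, and apply Lemma~\ref{lem:embed}. This takes polynomial time. By Lemma~\ref{lem:lc}, the resulting instance has $\OPT=\Lambda$ if all edges can be satisfied. If at most a fraction $\delta_0$ can be satisfied, it has
\[
\OPT>\Bigl(1+(\tau-\varepsilon)\frac\sigma R\Bigr)\Lambda .
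\]
An algorithm with ratio $1+(\tau-\varepsilon)\sigma/R$ would distinguish the two cases.
\end{proof}

\end{document}
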